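# Absolute value equations with positive definite Kronecker factors: Two-sided bounds for the inverse and the limits of cheap solvability conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solvability condition $\|\mathcal A^{-1}\|<1$ for the equation $\mathcal Ax-|x|=b$, where $\mathcal A$ is the Kronecker sum of $d$ positive definite, possibly nonsymmetric, matrices. We prove that the smallest singular values of the factors under imaginary shifts determine $\|\mathcal A^{-1}\|$ within the factor $2d-1$, whatever the orders and norms of the matrices. The best constant in this estimate is at least $d$ and equals $d+O(d^{3/4})$. For the estimate obtained from complex rank-one tensors, the best constant is $2\sqrt d+O(d^{1/4})$. Examples show that no other use of the same data improves the leading term $d$ or the order $\sqrt d$. For three factors of order $n$, a condition using $n+1$ continuous quantities per factor recognizes every equation with $\|\mathcal A^{-1}\|<1/16$. With fewer than $\lfloor n/2\rfloor$ such quantities, no positive threshold is possible.

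*Keywords:* absolute value equation; Kronecker sum; smallest singular value; pseudospectrum; separation of matrices

*MSC 2020:* 15A69, 15A60, 65F35

## 1. Introduction

Consider the absolute value equation (AVE)

$$\mathcal Ax-|x|=b,\qquad \mathcal A=I\otimes I\otimes A+I\otimes B\otimes I+C\otimes I\otimes I, \tag{1.1}$$

where the real matrices $A$, $B$ and $C$ have positive definite symmetric parts. If $\|\mathcal A^{-1}\|<1$, that is, if $\sigma_{\min}(\mathcal A)>1$, then (1.1) has exactly one solution for every $b$, see [8]. Since the order of $\mathcal A$ is the product of the orders of its factors, one would like to verify this inequality from the factors alone.

Mollahasani and Beik [11] gave two conditions of this kind. With $H(\cdot)$ and $S(\cdot)$ denoting the symmetric and skew-symmetric parts, the first one is

$$\sum_{W=A,B,C}\big(\lambda_{\min}(H(W))-\|S(W)\|\big)>1.$$

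The second one refines the inequality

$$\sigma_{\min}^2(\mathcal A)\ge\sigma_{\min}^2(A)+\sigma_{\min}^2(B)+\sigma_{\min}^2(C) \tag{1.2}$$

of Beik et al. [1]. Inequality (1.2) is accurate within the factor $\sqrt3$ where it applies, but it assumes that $B^\top\otimes A$, $C^\top\otimes A$ and $C^\top\otimes B$ are positive definite. For arbitrary positive definite factors, the standard tool is the numerical range bound $\sigma_{\min}(\mathcal A)\ge\sum_W\lambda_{\min}(H(W))$; see [15], Proposition B.4, for a recent use, and [4] for general functions of several matrices. A semigroup estimate of Wei [16] yields another lower bound, proportional to the largest of the distances of the factors to instability. Both bounds can be too small by an arbitrary factor.

For two factors, the problem is that of estimating the separation of two matrices. Varah [14] compared the quantities

$$\operatorname{sep}(A,B)=\min_{\|X\|_F=1}\|AX-XB\|_F,\qquad \operatorname{sep}_\lambda(A,B)=\min_{z\in\mathbb C}\big(\sigma_{\min}(A-zI)+\sigma_{\min}(B-zI)\big);$$

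see [10] for later work. One always has $\operatorname{sep}\le\operatorname{sep}_\lambda$. The usual reverse estimate integrates a product of two resolvents, so it is quadratic in $\operatorname{sep}_\lambda$ and involves the length of a contour; see [12] for related bounds.

Here we ask how far conditions based on the factors can be improved when only positive definiteness is assumed. For the Kronecker sum $\mathcal A=A_1\oplus\dots\oplus A_d$ of positive definite matrices, put

$$\beta=\min_{\substack{\omega\in\mathbb R^d\\ \omega_1+\dots+\omega_d=0}}\ \sum_{j=1}^d\sigma_{\min}(A_j-\mathrm i\omega_jI),\qquad \sigma_\otimes=\min_{\|x_j\|=1}\|\mathcal A(x_1\otimes\dots\otimes x_d)\|, \tag{1.3}$$

where the vectors $x_j$ are complex. In the first part of the paper, we prove that

$$\frac{\beta}{2d-1}\le\sigma_{\min}(\mathcal A)\le\sigma_\otimes\le\beta .$$

In particular, $\operatorname{sep}_\lambda\le3\operatorname{sep}$ for any two matrices with disjoint numerical ranges. To our knowledge, no linear bound of this kind with a constant independent of the matrices was known. In the second part, we find the best constants to leading order in $d$ and construct examples which limit other conditions.

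Section 2 contains the two-sided bound and the resulting solvability conditions. The best constants are studied in Section 3, and the limiting examples are given in Section 4. Section 5 lists the questions that remain open.

**Notations.** We use the 2-norm and $\langle x,y\rangle=y^*x$. A complex matrix $W$ is called positive definite if $H(W)=\frac12(W+W^*)$ is positive definite. The symbol $\oplus$ always denotes the Kronecker sum, and block diagonal matrices are written $\operatorname{diag}(\cdot,\cdot)$. Thus $\mathcal A=\sum_j\mathcal A_j$, where $\mathcal A_j=I\otimes\dots\otimes A_j\otimes\dots\otimes I$. The ordering of the factors does not affect singular values. We set

$$\varphi_W(z)=\sigma_{\min}(W-zI)\quad(z\in\mathbb C),\qquad s_W(\omega)=\varphi_W(\mathrm i\omega)\quad(\omega\in\mathbb R).$$

Knowing $\varphi_W$ is the same as knowing all pseudospectra of $W$. Both functions are 1-Lipschitz, $s_W(\omega)\ge|\omega|-\|W\|$, and $s_W$ is even if $W$ is real. If $W$ is positive definite, then $s_W>0$, and expanding the square gives

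$$\varphi_W(-t+\mathrm i\omega)^2\ge s_W(\omega)^2+2t\lambda_{\min}(H(W))+t^2\qquad(t\ge0). \tag{1.4}$$

## 2. Solvability in terms of shifted factors

For a positive definite matrix $W$, define

$$P_W(\omega)=\frac1\pi H\big((W-\mathrm i\omega I)^{-1}\big)=\frac1\pi(W-\mathrm i\omega I)^{-*}H(W)(W-\mathrm i\omega I)^{-1}.$$

This is the operator Poisson kernel of dilation theory [13]. It is Hermitian positive definite and decays like $\omega^{-2}$. We first recall two standard facts; compare [4], Lemma 2.2, for the second one.

**Lemma 2.1.** (a) *If $W$ is positive definite, $t\ge0$ and $\operatorname{Re}z>0$, then*

$$\int_{\mathbb R}e^{-\mathrm i\omega t}P_W(\omega)\,d\omega=e^{-tW},\qquad\int_{\mathbb R}\frac{P_W(\omega)}{z+\mathrm i\omega}\,d\omega=(W+zI)^{-1}.$$

(b) *Let $Q$ be a function on $\mathbb R^k$ with Hermitian positive semidefinite values and $\int Q=I$. If $F$ is a continuous matrix function with $\|F\|\le c$, then $\int F\otimes Q$ and $\int Q\otimes F$ have norm at most $c$.*

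*Proof.* Let $T(t)=e^{-tW}$ for $t\ge0$ and $T(t)=e^{tW^*}$ for $t<0$. Then $P_W(\omega)=\frac1{2\pi}\int e^{\mathrm i\omega t}T(t)\,dt$, and Fourier inversion gives the first formula. Multiplying it by $e^{-zt}$ and integrating over $t\ge0$ gives the second one. For (b), integrate

$$|\langle(F\otimes Q)x,y\rangle|\le c\,\|(I\otimes Q^{1/2})x\|\,\|(I\otimes Q^{1/2})y\|$$

and apply the Cauchy–Schwarz inequality. $\square$

The next proposition lets us use the resolvent of one factor at some shifts and that of the other factor at the remaining ones. The transition produces a divided difference, as in the theory of double operator integrals [2].

**Proposition 2.2.** *Let $A$ and $B$ be complex positive definite matrices. Suppose that $\chi\colon\mathbb R\to[0,1]$ is Lipschitz with constant $c_3$ and that*

$$\chi(\omega)\le c_1s_A(\omega),\qquad1-\chi(\omega)\le c_2s_B(-\omega)\qquad(\omega\in\mathbb R).$$

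*Then $\|(A\oplus B)^{-1}\|\le c_1+c_2+c_3$.*

*Proof.* For $\varepsilon>0$, Lemma 2.1(a) gives

$$(A\oplus B+\varepsilon I)^{-1}=\int_0^\infty e^{-\varepsilon t}e^{-tA}\otimes e^{-tB}\,dt=\iint\frac{P_A(u)\otimes P_B(v)}{\varepsilon+\mathrm i(u+v)}\,du\,dv .$$

Insert $1=\chi(-v)+(1-\chi(u))+(\chi(u)-\chi(-v))$. Integrating the first term in $u$ and the second one in $v$, we write the right-hand side as $T_1+T_2+T_3$, where

$$\begin{aligned}
T_1&=\int\chi(-v)\,(A+(\varepsilon+\mathrm iv)I)^{-1}\otimes P_B(v)\,dv,\\
T_2&=\int(1-\chi(u))\,P_A(u)\otimes(B+(\varepsilon+\mathrm iu)I)^{-1}\,du,\\
T_3&=\iint\frac{\chi(u)-\chi(-v)}{\varepsilon+\mathrm i(u+v)}\,P_A(u)\otimes P_B(v)\,du\,dv .
\end{aligned}$$

By (1.4), the inverses in $T_1$ and $T_2$ have norms at most $1/s_A(-v)$ and $1/s_B(-u)$, respectively. The scalar quotient in $T_3$ has modulus at most $c_3$. Hence Lemma 2.1(b) yields $\|T_k\|\le c_k$ for $k=1,2,3$. It remains to let $\varepsilon\to0$. $\square$

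**Theorem 2.3.** *Let $A_1,\dots,A_d$ be real or complex positive definite matrices of arbitrary orders. Then*

$$\sigma_{\min}(\mathcal A)\le\sigma_\otimes\le\beta\le(2d-1)\,\sigma_{\min}(\mathcal A).$$

*Proof.* The first inequality is obvious. For the second one, take minimizing shifts in (1.3) and unit vectors $x_j$ with $\|(A_j-\mathrm i\omega_jI)x_j\|=s_{A_j}(\omega_j)$. Apply $\mathcal A=\sum_j(\mathcal A_j-\mathrm i\omega_jI)$ to $x_1\otimes\dots\otimes x_d$ and use the triangle inequality.

We prove the last inequality by induction. For $d=1$ it is an equality. For $d\ge2$, put $A=A_1$ and $B=A_2\oplus\dots\oplus A_d$. The induction hypothesis, applied to $A_2+\mathrm i\omega I,A_3,\dots,A_d$, gives

$$(2d-3)\,s_B(-\omega)\ge\min_{\omega_2+\dots+\omega_d=-\omega}\ \sum_{j\ge2}s_{A_j}(\omega_j)\ge\beta-s_A(\omega).$$

Therefore $\chi=\min\{1,s_A/\beta\}$ satisfies the assumptions of Proposition 2.2 with $c_1=c_3=1/\beta$ and $c_2=(2d-3)/\beta$. $\square$

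For a real matrix $W$, let $U(W)=\{\omega\in\mathbb R: s_W(\omega)<16/3\}$, and let $E(W)$ be the closure of $U(W)$.

**Corollary 2.4.** *Let $A$, $B$ and $C$ in* (1.1) *be positive definite. Each of the conditions*

$$\text{(i)}\ \ \beta>5,\qquad\qquad\text{(ii)}\ \ 0\notin E(A)+E(B)+E(C)$$

*implies $\|\mathcal A^{-1}\|<1$, and hence the unique solvability of* (1.1) *for every $b$. Conversely,* (i) *holds if $\|\mathcal A^{-1}\|<1/5$, and* (ii) *holds if $\|\mathcal A^{-1}\|<1/16$.*

*Proof.* Condition (ii) implies $\beta\ge16/3$, while its failure implies $\beta\le16$. All assertions now follow from Theorem 2.3 with $d=3$. $\square$

**Remark 2.5.** Condition (ii) involves only small matrices. Let $W$ be real of order $n$ and let $\gamma=16/3$. As observed by Byers [3], $\gamma$ is a singular value of $W-\mathrm i\omega I$ if and only if $\mathrm i\omega$ is an eigenvalue of

$$\begin{bmatrix}W&-\gamma I\\ \gamma I&-W^\top\end{bmatrix}.$$

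Thus $s_W=\gamma$ at no more than $2n$ points, and $E(W)$ is a union of at most $n$ intervals. These are found from the above eigenvalue problem and one evaluation of $s_W$ between consecutive imaginary eigenvalues.

**Corollary 2.6.** *If two complex square matrices $A$ and $B$ have disjoint numerical ranges, then*

$$\operatorname{sep}(A,B)\le\operatorname{sep}_\lambda(A,B)\le3\operatorname{sep}(A,B).$$

*Proof.* The first inequality follows from the rank-one argument in Theorem 2.3, with complex shifts. Neither quantity changes if both matrices undergo the same shift and the same multiplication by a unimodular scalar. Since numerical ranges are compact and convex, we may therefore assume that $A$ and $-B^\top$ are positive definite. For these two factors, $\sigma_{\min}(\mathcal A)=\operatorname{sep}(A,B)$ and $\beta\ge\operatorname{sep}_\lambda(A,B)$. Now apply Theorem 2.3. $\square$

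## 3. The best constants

For $d\ge2$, define

$$K_d=\sup\frac{\beta}{\sigma_{\min}(\mathcal A)},\qquad L_d=\sup\frac{\sigma_\otimes}{\sigma_{\min}(\mathcal A)},\qquad\theta_d=(1+d^{1/4})^2,$$

where the suprema run over real positive definite factors of all orders. All factors in this section are positive definite.

**3.1. A lower bound.** Let $N_n$ be the $n\times n$ matrix with ones on the subdiagonal and zeros elsewhere. The upwind difference matrix $V_n=n(I-N_n)$ is positive definite, with $\lambda_{\min}(H(V_n))=n(1-\cos\frac\pi{n+1})$.

**Proposition 3.1.** *We have $\min_\omega s_{V_n}(\omega)=\sigma_{\min}(V_n)$. If $A_1=\dots=A_d=V_n$ and $d$ is fixed, then $\beta=d\,\sigma_{\min}(V_n)$ and*

$$\lim_{n\to\infty}\sigma_{\min}(V_n)=\frac\pi2,\qquad\limsup_{n\to\infty}\sigma_{\min}(\mathcal A)\le\frac\pi2 .$$

*In particular, $K_d\ge d$.*

*Proof.* The entries of $(V_n-\mathrm i\omega I)^{-1}=\sum_kn^k(n-\mathrm i\omega)^{-k-1}N_n^k$ are bounded in modulus by those of $V_n^{-1}$. Hence $s_{V_n}$ is minimal at $0$, which also gives the value of $\beta$. The well-known eigenvalues of the tridiagonal matrix $(I-N_n)^\top(I-N_n)$ give $\sigma_{\min}(V_n)=2n\sin\frac\pi{4n+2}\to\frac\pi2$.

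Let $u$ be a smooth function that vanishes on $(-\infty,\varepsilon]$ for some $\varepsilon>0$, but not on all of $(0,1)$. Let $\psi\ne0$ be smooth and supported in $[-\varepsilon,0]^{d-1}$, and put

$$f(t)=u(t_1)\,\psi(t_2-t_1,\dots,t_d-t_1).$$

Then $f(t)=0$ whenever some $t_j\le0$, and $\sum_j\partial_jf=u'\psi$. The part of the support of $f$ with $t_1\le1$ lies in $[0,1]^d$. Hence the norms of $f$ and $\sum_j\partial_jf$ in $L^2([0,1]^d)$ are $\|u\|_{L^2(0,1)}\|\psi\|_{L^2}$ and $\|u'\|_{L^2(0,1)}\|\psi\|_{L^2}$.

Let $x$ have the entries $f(k/n)$, $k\in\{1,\dots,n\}^d$. The entries of $\mathcal Ax$ are $\sum_j\partial_jf(k/n)+O(1/n)$, uniformly in $k$. Consequently,

$$\frac{\|\mathcal Ax\|}{\|x\|}\to\frac{\|u'\|_{L^2(0,1)}}{\|u\|_{L^2(0,1)}}.$$

Admissible functions $u$ approximate $\sin(\pi t/2)$ in $H^1(0,1)$, so this limit can be made arbitrarily close to $\pi/2$. $\square$

**Remark 3.2.** For $A=B=C=2V_n$ we have $\beta\to3\pi$, so Corollary 2.4(i) applies for all large $n$. In contrast, the numerical range bound tends to zero. The hypotheses (2.11) of [11] also fail, because $\|H(V_n)\|\|S(V_n)\|\to\infty$.

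**3.2. Rank-one tensors.** Let $x=x_1\otimes\dots\otimes x_d$ with unit vectors $x_j$, and let $m_j=\langle A_jx_j,x_j\rangle$. The vectors $x$ and $(\mathcal A_j-m_jI)x$, $j=1,\dots,d$, are mutually orthogonal, so

$$\|\mathcal Ax\|^2=\Big|\sum_jm_j\Big|^2+\sum_j\|(A_j-m_jI)x_j\|^2. \tag{3.1}$$

To bound $\sigma_\otimes$ we need two lemmas. The first one uses the familiar mean-field device of replacing a tensor by the product of its marginals.

**Lemma 3.3.** *For every vector $y$ and all $z_1,\dots,z_d\in\mathbb C$,*

$$\sigma_\otimes^2\|y\|^2\le\|\mathcal Ay\|^2+\sum_j\|(\mathcal A_j-z_jI)y\|^2 .$$

*Proof.* Let $\|y\|=1$ and let $Y_j$ be the mode-$j$ unfolding of $y$. The matrix $Y_jY_j^*$ is positive semidefinite with trace one. Choose $x_j$ at random from an orthonormal basis of its eigenvectors, with the eigenvalues as probabilities, independently for different $j$. For every matrix $M$ acting in mode $j$,

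$$\mathbb E\langle Mx_j,x_j\rangle=\operatorname{tr}(MY_jY_j^*)=\langle(I\otimes\dots\otimes M\otimes\dots\otimes I)y,y\rangle .$$

Put $\mu_j=\langle\mathcal A_jy,y\rangle$ and $x=x_1\otimes\dots\otimes x_d$, and write $\mathcal Ax=(\sum_j\mu_j)x+\sum_j(\mathcal A_j-\mu_jI)x$. By independence, the inner product of any two different terms has mean zero. Thus

$$\sigma_\otimes^2\le\mathbb E\|\mathcal Ax\|^2=|\langle\mathcal Ay,y\rangle|^2+\sum_j\|(\mathcal A_j-\mu_jI)y\|^2 .$$

Finally, $z=\mu_j$ minimizes $\|(\mathcal A_j-zI)y\|$. $\square$

The second lemma shows that a minimizing vector stays nearly minimizing when its modes are evolved for different times. Tangent weights, and the combination of a cut-off with Plancherel's theorem used afterwards, appear for one-parameter semigroups in [7] and [16].

**Lemma 3.4.** *Let $\|\mathcal Ax\|=\|x\|=1$ and $0<T<\pi/2$. For $t\in[0,T]^d$, the vector $\Psi(t)=\exp(-\sum_jt_j\mathcal A_j)\,x$ satisfies*

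$$\|\mathcal A\Psi(t)\|\le(\tan T+\sec T)\,\|\Psi(t)\| .$$

*Proof.* The matrix $\mathcal B=\sum_j(t_j/T)\mathcal A_j$ commutes with $\mathcal A$, and both $H(\mathcal B)$ and $H(\mathcal A-\mathcal B)$ are positive semidefinite. For $0\le\tau\le T$, put

$$u=e^{-\tau\mathcal B}x,\qquad r=\tan\tau,\qquad v=(\mathcal A-rI)u,\qquad\mathcal E=\|v\|^2-(1+r^2)\|u\|^2 .$$

Since $r'=1+r^2$ and $v'=-\mathcal Bv-r'u$, differentiation gives

$$\mathcal E'=-2\langle H(\mathcal B)v,v\rangle-2(1+r^2)\langle H(\mathcal A-\mathcal B)u,u\rangle\le0 .$$

As $\mathcal E(0)=0$, we obtain $\|v(T)\|\le\sec T\,\|u(T)\|$. The assertion follows because $u(T)=\Psi(t)$. $\square$

**Proposition 3.5.** *We have $\sigma_\otimes\le2\theta_d\,\sigma_{\min}(\mathcal A)$.*

*Proof.* By scaling, assume $\sigma_{\min}(\mathcal A)=1$. Take $x$, $T$ and $\Psi$ as in Lemma 3.4, and set $q=\tan T+\sec T$. On $[0,T]^d$ define

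$$\Phi(t)=\prod_j\sqrt{2/T}\,\sin(\pi t_j/T),\qquad F(t)=\Phi(t)\frac{\Psi(t)}{\|\Psi(t)\|},$$

and extend both functions by zero. They are Lipschitz, and

$$\|F\|_{L^2}=1,\qquad\|\nabla\Phi\|_{L^2}=\pi\sqrt d/T,\qquad\|\mathcal AF\|_{L^2}\le q.$$

Inside the cube,

$$(\partial_j+\mathcal A_j)F=(\partial_j\Phi+h_j\Phi)\frac\Psi{\|\Psi\|},\qquad h_j=\frac{\langle H(\mathcal A_j)\Psi,\Psi\rangle}{\|\Psi\|^2}.$$

The functions $h_j$ are nonnegative, and $\sum_jh_j\le q$ by Lemma 3.4. Hence $\sum_jh_j^2\le q^2$.

Apply Lemma 3.3 to $y=(2\pi)^{-d/2}\int e^{\mathrm i\omega\cdot t}F(t)\,dt$ with $z_j=\mathrm i\omega_j$, and integrate over $\omega\in\mathbb R^d$. Plancherel's theorem gives

$$\sigma_\otimes^2\le\|\mathcal AF\|_{L^2}^2+\sum_j\|(\partial_j+\mathcal A_j)F\|_{L^2}^2\le q^2+\Big(\frac{\pi\sqrt d}T+q\Big)^2 .$$

Thus $\sigma_\otimes\le\pi\sqrt d/T+\sqrt2\,q$. Now choose $T=\frac\pi2(1+d^{-1/4})^{-1}$. Then $q=\cot(\frac\pi4-\frac T2)\le\frac4\pi(1+d^{1/4})$. Since $4\sqrt2/\pi<2$, we conclude that $\sigma_\otimes\le2\sqrt d+4d^{1/4}+2=2\theta_d$. $\square$

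**3.3. From rank-one tensors to shifts.** Using the residuals of the vectors $x_j$ directly in (1.3) would again give a constant close to $2d$. The following lemma halves a residual, on average, when the corresponding Rayleigh quotient is small.

**Lemma 3.6.** *Let $W$ be positive definite, and let $x$ be a unit vector for which $h=\langle Wx,x\rangle$ is real. Put $g=\|Wx\|$. There is a real random variable $\xi$ with at most two values such that*

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le g^2,\qquad\mathbb E\,s_W(\xi)\le\frac g2+\sqrt{gh}.$$

*Proof.* Let $a=s_W(0)$, so that $a\le g$. If $a\le g/2+\sqrt{gh}$, take $\xi=0$. Otherwise $a-\sqrt{ah}>g/2$, that is,

$$c:=1-\sqrt{h/a}>\frac g{2a}.$$

Write $W^{-1}=Q-\mathrm iG$ with Hermitian $Q$ and $G$. Then $Q$ is positive definite and $\|Q\|\le1/a$. For any $v$, with $w=Wv$, we have $\langle Wv,v\rangle=\langle Qw,w\rangle+\mathrm i\langle Gw,w\rangle$, and therefore

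$$\|(W-\mathrm i\omega I)v\|^2=\|w\|^2-2\omega\langle Gw,w\rangle+\omega^2\|v\|^2 .$$

Taking for $w$ an eigenvector of $G$, we see that

$$s_W\Big(\frac1{2\lambda}\Big)\le\frac1{2|\lambda|}\quad\text{for every nonzero eigenvalue }\lambda\text{ of }G. \tag{3.2}$$

Now let $w=Wx$. Then $\langle Gw,w\rangle=0$ and $\|Qw\|^2\le\|Q\|\langle Qw,w\rangle\le h/a$. From $x=Qw-\mathrm iGw$ we get $\|Gw\|\ge c>0$. Hence $G$ is indefinite; let $\lambda_+>0>-\lambda_-$ be its extreme eigenvalues. The matrix $(\lambda_+I-G)(G+\lambda_-I)$ is positive semidefinite, and testing it on $w$ gives $\lambda_+\lambda_-g^2\ge c^2$.

Let $\xi$ take the values $1/(2\lambda_+)$ and $-1/(2\lambda_-)$ and have mean zero. Its standard deviation is

$$\nu=(4\lambda_+\lambda_-)^{-1/2}\le\frac g{2c}<a\le g.$$

By (3.2),

$$\mathbb E\,s_W(\xi)\le\mathbb E|\xi|\le\nu=\nu c+\nu\sqrt{h/a}\le\frac g2+\sqrt{gh}.\qquad\square$$

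**Proposition 3.7.** *We have $\beta\le\frac12(\theta_d+1)\,\sigma_\otimes$.*

*Proof.* Let $x_1,\dots,x_d$ attain $\sigma_\otimes$. Write $m_j=h_j+\mathrm i\omega_j$ with $h_j>0$, and let $g_j=\|(A_j-\mathrm i\omega_jI)x_j\|$. Then $g_j^2=h_j^2+\|(A_j-m_jI)x_j\|^2$, so (3.1) implies

$$\sum_jh_j\le\sigma_\otimes,\qquad\Big(\sum_j\omega_j\Big)^2+\sum_jg_j^2\le\sigma_\otimes^2 . \tag{3.3}$$

Apply Lemma 3.6 to each pair $(A_j-\mathrm i\omega_jI,\ x_j)$, choosing the variables $\xi_j$ independent. Since $s_{A_1}$ is 1-Lipschitz, correcting the first shift gives

$$\beta\le\sum_js_{A_j}(\omega_j+\xi_j)+\Big|\sum_j(\omega_j+\xi_j)\Big| .$$

By (3.3), the last term has second moment at most $\sigma_\otimes^2$, and $\sum_jg_j\le\sqrt d\,\sigma_\otimes$. Taking expectations and using the Cauchy–Schwarz inequality, we obtain

$$\beta\le\frac12\sum_jg_j+\Big(\sum_jg_j\sum_jh_j\Big)^{1/2}+\sigma_\otimes\le\Big(\frac{\sqrt d}2+d^{1/4}+1\Big)\sigma_\otimes .\qquad\square$$

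**Theorem 3.8.** *For every $d\ge2$,*

$$d\le K_d\le\min\{2d-1,\ \theta_d(\theta_d+1)\},\qquad\frac{2d}{\theta_d+1}\le L_d\le2\theta_d .$$

*In particular, $3\le K_3\le5$, and as $d\to\infty$,*

$$K_d=d+O(d^{3/4}),\qquad L_d=2\sqrt d+O(d^{1/4}).$$

*Proof.* Propositions 3.1, 3.5 and 3.7 give $d\le K_d\le\frac12(\theta_d+1)L_d$ and $L_d\le2\theta_d$. Theorem 2.3 gives $K_d\le2d-1$. $\square$

## 4. Limits of conditions based on the factors

So far we have studied two particular estimates. We now allow the information taken from the factors to be processed in any way.

**4.1. The number of quantities per factor.** Let $\mathcal P_n$ denote the set of real positive definite matrices of order $n\ge2$. We use the Borsuk–Ulam theorem [9]: a continuous map from the unit sphere of $\mathbb R^p$ to $\mathbb R^k$, $k<p$, takes the same value at some pair of antipodal points. Its use against continuous parametrizations is classical in approximation theory [5].

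**Theorem 4.1.** (a) *There is a continuous map $f\colon\mathcal P_n\to\mathbb R^{n+1}$ such that $f(A)$, $f(B)$ and $f(C)$ determine whether condition* (ii) *of Corollary 2.4 holds.*

(b) *Let $f\colon\mathcal P_n\to\mathbb R^k$ be continuous, where $k<\lfloor n/2\rfloor$, and let $M>0$. There are $A,A',B,C\in\mathcal P_n$ with $f(A)=f(A')$ such that* (1.1) *has infinitely many solutions for some $b$, while $\|(A'\oplus B\oplus C)^{-1}\|\le1/M$.*

*Proof.* (a) Let $f(W)$ consist of the moments $\int_{U(W)}\omega^{2j}\,d\omega$, $j=0,\dots,n$. By Remark 2.5, the set $\{s_W=16/3\}$ is finite, so $f$ is continuous by dominated convergence.

Suppose that $f(W)=f(W')$. The sets $U=U(W)$ and $U'=U(W')$ are symmetric, so all their moments up to degree $2n$ agree. We use the usual uniqueness argument for such moment problems. Since $U$ has at most $2n$ boundary points, there is a polynomial $\Pi$ of degree at most $2n$ that is negative almost everywhere on $U$ and positive almost everywhere outside $U$. The function $\Pi\cdot(1_{U'}-1_U)$ is nonnegative almost everywhere and has integral zero. Hence the open sets $U$ and $U'$ differ by a null set, and $E(W)=E(W')$.

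(b) Put $p=\lfloor n/2\rfloor$ and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. For a unit vector $u\in\mathbb R^p$, define

$$\xi_j(u)=M\sqrt p\,(4j+u_j),\qquad A(u)=\tfrac13I+\operatorname{diag}(\xi_1(u)J,\dots,\xi_p(u)J),$$

with an additional zero block if $n$ is odd. Choose $u$ with $f(A(u))=f(A(-u))$, and $j$ with $|u_j|\ge p^{-1/2}$. Set

$$A=A(u),\quad A'=A(-u),\quad B=\tfrac13I+\operatorname{diag}(\xi_j(u)J,\ MI_{n-2}),\quad C=\tfrac13I .$$

The real matrix $\mathcal A$ in (1.1) has the eigenvalue $1$. If $v$ is a corresponding real eigenvector and $e$ is the vector of ones, then $e+tv$ solves (1.1) with $b=\mathcal Ae-e$ for all small $t$.

The matrix $A'\oplus B\oplus C$ is normal. All the numbers $\xi_l(\pm u)$ are at least $3M$, and $|\xi_l(-u)-\xi_j(u)|\ge2M$ for every $l$. So each eigenvalue of this matrix has real part at least $M$ or imaginary part of modulus at least $2M$. $\square$

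**Remark 4.2.** The conditions in Remarks 2.4 and 2.8 of [11] depend on a factor $W$ only through five continuous quantities:

$$\lambda_{\min}(H(W)),\quad\|H(W)\|,\quad\|S(W)\|,\quad\sigma_{\min}(W),\quad\kappa(W)=\|H(W)^{-1/2}S(W)H(W)^{-1/2}\| .$$

Indeed, $H(B^\top\otimes A)=H(B)\otimes H(A)-S(B)\otimes S(A)$ is positive definite exactly when $\kappa(A)\kappa(B)<1$. By Theorem 4.1(b), for $n\ge12$ every sufficient condition for unique solvability built from these quantities misses equations with arbitrarily small $\|\mathcal A^{-1}\|$.

**4.2. Factors with the same resolvent norms.** We write $W^{\oplus d}$ for the Kronecker sum of $d$ copies of $W$. The examples below hide the matrix of Proposition 3.1 behind a diagonal block with larger resolvent norm. This is a known way of producing matrices with identical pseudospectra, see [6].

**Theorem 4.3.** *Let $d\ge2$.*

(a) *For every $c<d$ there are real positive definite matrices $W'$ and $W''$ of the same order such that $s_{W'}=s_{W''}$ on $\mathbb R$ and $\sigma_{\min}(W'^{\oplus d})\ge c\,\sigma_{\min}(W''^{\oplus d})$.*

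(b) *There are real positive definite matrices $W'$ and $W''$ of the same order such that $\varphi_{W'}=\varphi_{W''}$ on $\mathbb C$ and $\sigma_{\min}(W'^{\oplus d})\ge\frac{\sqrt d}{104}\,\sigma_{\min}(W''^{\oplus d})$.*

*Proof.* (a) Let $0<\varepsilon<1$. By Proposition 3.1, a positive multiple $V$ of some $V_n$ satisfies $\min s_V=1$ and $\sigma_{\min}(V^{\oplus d})\le1+\varepsilon$. Let $W$ be a real normal matrix with the eigenvalues $1-\varepsilon+\mathrm i\varepsilon k$, where $k\in\mathbb Z$ and $|\varepsilon k|\le\|V\|+2$. Then

$$s_W(\omega)\le\max\{1,\ |\omega|-\|V\|\}\le s_V(\omega).$$

Hence $W'=\operatorname{diag}(W,(1-\varepsilon)I_n)$ and $W''=\operatorname{diag}(W,V)$ satisfy $s_{W'}=s_{W''}=s_W$. Since $H(W')=(1-\varepsilon)I$, we have $\sigma_{\min}(W'^{\oplus d})\ge d(1-\varepsilon)$. Up to a permutation, $V^{\oplus d}$ is a block of the block diagonal matrix $W''^{\oplus d}$, so $\sigma_{\min}(W''^{\oplus d})\le1+\varepsilon$. It remains to take $\varepsilon$ small.

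(b) This time choose a multiple $V$ of some $V_n$ with $\min s_V=3$ and $\sigma_{\min}(V^{\oplus d})\le4$. Its only eigenvalue $\lambda$ is real and at least $3$. We construct a matrix $W=\operatorname{diag}(Y,Z)$ with $\varphi_W\le\varphi_V$.

*Step 1. The half-plane $\operatorname{Re}z\le1$.* Put $\varepsilon=\min\{1,\lambda_{\min}(H(V))\}$. Let $Y$ be block diagonal with the blocks

$$D+(\varepsilon+\mathrm ik)I,\qquad D=\begin{bmatrix}0&-1\\1&\sqrt d\end{bmatrix},\qquad k\in\mathbb Z,\quad|k|\le\|V\|+4 .$$

Let $z=t+\mathrm i\omega$, and let $\Delta$ be the distance from $\omega$ to the nearest of these integers $k$. Then

$$\Delta\le\tfrac12+\max\{0,\ |\omega|-\|V\|-3\}\le s_V(\omega)-\tfrac52 .$$

The first column of the corresponding block gives $\varphi_Y(z)^2\le(\varepsilon-t)^2+\Delta^2+1$. For $t\le0$, this is at most $\varphi_V(z)^2$ by (1.4). For $0\le t\le1$, it is at most $\Delta^2+2\le(s_V(\omega)-1)^2\le\varphi_V(z)^2$.

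*Step 2. The half-plane $\operatorname{Re}z\ge1$.* The Jordan block $Z_0=\lambda I+N_{n+1}$ satisfies $\varphi_{Z_0}(z)\le|z-\lambda|^{n+1}$, whereas $\varphi_V(z)\ge|z-\lambda|^n/\|V-zI\|^{n-1}$. So $\varphi_{Z_0}\le\varphi_V$ on an open disc about $\lambda$. Outside this disc, $\varphi_V\ge\eta$ for some $\eta\in(0,1]$.

Let $Z_1$ be a diagonal matrix whose entries form a finite $\eta$-net, closed under conjugation, in the half-disc

$$\{z:\ \operatorname{Re}z\ge1,\ |z-1|\le\|V-I\|+1\}.$$

On the half-disc, $\varphi_{Z_1}\le\eta$. On the rest of the half-plane, $\varphi_{Z_1}(z)\le|z-1|-\|V-I\|\le\varphi_V(z)$. Thus $Z=\operatorname{diag}(Z_0,Z_1)$ satisfies $\varphi_Z\le\varphi_V$ for $\operatorname{Re}z\ge1$, and $\lambda_{\min}(H(Z))\ge1$.

The nonreal blocks of $W$ occur in conjugate pairs, so $W$ can be replaced by a unitarily similar real matrix. Put $W'=\operatorname{diag}(W,\lambda I_n)$ and $W''=\operatorname{diag}(W,V)$. Then $\varphi_{W'}=\varphi_{W''}=\varphi_W$ and $\sigma_{\min}(W''^{\oplus d})\le4$.

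*Step 3. The Kronecker sum of $W'$.* Let $\delta=d^{-1/2}$ and $u(t)=e^{-t\delta D}u(0)$, so that

$$u_1'=\delta u_2,\qquad u_2'=-\delta u_1-u_2 .$$

The norm of $u$ is nonincreasing, and $\|u(0)\|^2-\|u(1)\|^2=2\nu^2$, where $\nu=\|u_2\|_{L^2(0,1)}$. Test the second equation against $\phi(t)=6t(1-t)$, whose integral over $[0,1]$ is one:

$$\delta\Big|\int_0^1\phi u_1\Big|=\Big|\int_0^1(\phi'-\phi)u_2\Big|\le\sqrt{13.2}\;\nu\le3.7\,\nu .$$

By the first equation, two values of $u_1$ on $[0,1]$ differ by at most $\delta\nu$. Hence $|u_1|\le4.7\,\nu/\delta$ there, and

$$\|u(1)\|^2\le\int_0^1\|u\|^2\le24\,d\,\nu^2=12\,d\,\big(\|u(0)\|^2-\|u(1)\|^2\big).$$

This means that $\|e^{-\delta D}\|^2\le(1+\frac1{12d})^{-1}$. The same bound follows for $Y$. It also holds for $Z$ and $\lambda I_n$, since $e^{-2\delta}\le(1+\frac1{12d})^{-1}$. For $\mathcal A=W'^{\oplus d}$ we obtain

$$\|e^{-\delta\mathcal A}\|\le\Big(1+\frac1{12d}\Big)^{-d/2}\le\sqrt{12/13}.$$

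Since $\|e^{-t\mathcal A}\|\le1$ for $t\ge0$,

$$\|\mathcal A^{-1}\|\le\int_0^\infty\|e^{-t\mathcal A}\|\,dt\le\frac{\delta}{1-\sqrt{12/13}}\le\frac{26}{\sqrt d}.$$

Together with $\sigma_{\min}(W''^{\oplus d})\le4$, this proves (b). $\square$

**Remark 4.4.** The number $\beta$ depends only on the functions $s_{A_j}$. By Theorem 4.3(a), no estimate based on these functions determines $\sigma_{\min}(\mathcal A)$ within a factor smaller than $d$. So $\beta$ is asymptotically optimal among such estimates.

Similarly, $\sigma_\otimes$ depends only on the functions $\varphi_{A_j}$. Indeed, if all vectors except $x_j$ are fixed, then (3.1) equals $\|(A_j+wI)x_j\|^2$ plus a term not involving $A_j$ or $x_j$, where $w=\sum_{k\ne j}m_k$. The minimum over $x_j$ is therefore unchanged when $A_j$ is replaced by a matrix with the same pseudospectra. By Theorems 3.8 and 4.3(b), the best factor within which the pseudospectra of positive definite factors determine $\|\mathcal A^{-1}\|$ has exact order $\sqrt d$.

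## 5. Conclusions and future works

For positive definite factors, the norm $\|\mathcal A^{-1}\|$ in (1.1) is determined within the factor 5 by singular values of the shifted factors, and no use of the same data achieves a factor below 3. To recognize all equations with $\|\mathcal A^{-1}\|$ below a fixed threshold, a number of continuous quantities proportional to the order of the factors is necessary and sufficient. For $d$ factors, the best constants for the estimates $\beta$ and $\sigma_\otimes$ are asymptotic to $d$ and $2\sqrt d$.

We have not determined $K_d$ for any fixed $d\ge2$. Theorem 3.8 is consistent with $K_d=d$, in which case $\beta>3$ would suffice in Corollary 2.4. The leading constant for arbitrary estimates based on the full pseudospectra is also open. Finally, $\|\mathcal A^{-1}\|<1$ is only sufficient for unique solvability, and our two-sided bounds concern this norm condition.
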